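\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{\rm d}{=}}
\newcommand{\Ms}{\mathcal{M}_{\rm soft}}
\newcommand{\Mh}{\mathcal{M}_{\rm hard}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sign}

\title{\bf Overcomplete Causal Representation Learning with Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
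\maketitle

\begin{abstract}
This paper asks how many linear measurements are needed to identify a non-linear causal model on $n$ latent variables from one intervention per node. Existing guarantees for this problem require at least $n$. We show that the number does not depend on $n$. We consider additive noise models with nonparametric mechanisms that saturate outside an unknown box, unknown light-tailed noise, interventions that change the noise tails, and Gaussian measurement error of unknown covariance. Suppose that each mechanism is a sum of functions of at most $k$ variables. Under \emph{hard} interventions, almost every choice of $k+2$ measurements identifies the unknown transformation, the latent directed acyclic graph (DAG), and all mechanisms. An open set of choices works with $k+1$ measurements, and for some models no choice works with $k$. Under \emph{soft} interventions, the number needed is of order $k+\ell$, where $\ell$ bounds the out-degree. Finally, for generic sigmoid network mechanisms with Gaussian noise, two measurements identify the transformation and the DAG. The key property is that exponentially tilting the observed distribution acts as a simultaneous intervention on all but a few latent variables.
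\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Causal representation learning} explains observed data through latent variables that are causally related to each other \citep{scholkopf}. Its identifiability theory rests almost entirely on the premise that the transformation from latent to observed variables is injective. This premise fails whenever a system has more parts than sensors. For example, a few electrodes record many interacting neural sources, and a neural network layer can store more features than it has neurons \citep{elhage}.

\citet{varici23} study observations $X=TZ\in\R^d$ of a non-linear causal model $Z\in\R^n$, with one interventional environment per node. They pursue two objectives: (i)~\textbf{recovering the transformation} $T$ up to scaling, and (ii)~\textbf{recovering the latent DAG}. They assume that $T$ has rank $n$, because otherwise the value of $Z$ cannot be computed from $X$. Their method also needs this assumption. It relies on the sparsity of changes in the latent score function, and the latent score cannot be obtained from the observed score when $T$ has a kernel.

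In this paper, we show that both objectives can be met when $d$ is far smaller than $n$, and that the causal mechanisms are identified as well. The number of measurements is governed by the \emph{order} $k$ of the mechanisms, which is the largest number of variables that enter a single additive term. The order is at most the in-degree. It is $1$ for causal additive models on any DAG.

We work with the cumulant generating function of $X$ in place of its score. Evaluating this function far along a direction $v$ tilts the distribution and drives each latent variable to $\pm\infty$, except for those whose columns of $T$ are orthogonal to $v$. Saturation then removes the influence of the fluctuations of the driven variables. What remains is a causal model on at most $k$ variables, which a few measurements can resolve. Our contributions are as follows.
\begin{itemize}
\item For hard interventions, the smallest sufficient number of measurements is exactly $k+1$, and $k+2$ generic measurements suffice. Thus three generic measurements identify a saturating causal additive model of any size.
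\item For soft interventions and out-degree at most $\ell$, the smallest sufficient number lies between $\max\{k+1,\ell\}$ and $k+2\ell$. For both types of intervention, we determine all models in the class that fit the data.
\item For sigmoid networks, the main example of \citet{varici23}, we give an explicit procedure that recovers $T$ and the DAG from $d=2$ measurements when the noise is Gaussian and the parameters are generic.
\end{itemize}
Table~\ref{tab:comp} compares these results with the closest ones. There are two main differences.
\begin{itemize}
\item {\bf Setting:} To our knowledge, the only earlier guarantee for this problem with $d<n$ is that of \citet{leyes}, which requires linear mechanisms and non-Gaussian noise. Our mechanisms are unknown non-linear functions, and Gaussian noise is allowed.
\item {\bf Latent model recovery:} In the linear case, soft interventions do not identify the parameters \citep{leyes}. For saturating mechanisms they do, even with measurement error.
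\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Latent model & Interventions & Measurements & Identified\\
\midrule
\citet{varici23} & Non-linear & Soft & $d\ge n$ & DAG, $T$ up to mixing\\
\citet{varici25} & General & Hard & $d\ge n$ & DAG, $T$\\
\citet{leyes} & Linear non-Gaussian & Hard & $d\ge2$ & DAG, $T$, weights\\
\midrule
Theorem~\ref{th:soft} & Saturating & Soft & $d\ge k+2\ell+1$ & DAG, $T$, mechanisms\\
Theorem~\ref{th:hard} & Saturating & Hard & $d\ge k+2$ & DAG, $T$, mechanisms\\
Theorem~\ref{th:nn} & Sigmoid, Gaussian & Either & $d\ge2$ & DAG, $T$\\
\bottomrule
\end{tabular}
\caption{Guarantees for a generic linear transformation and one intervention per node. The transformation is identified up to column scaling.}
\label{tab:comp}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Interventional causal representation learning.}
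Identifiability from single-node interventions is known for linear transformations \citep{squires,varici23}, polynomial ones \citep{ahuja}, and general ones \citep{buchholz,kugelgen,varici25}. Later studies treat general environments \citep{ng}, blocks of variables \citep{acarturk}, and logarithmically many paired environments \citep{cao}. \citet{welch} recover causal layers without interventions. All of these studies assume an injective transformation. Other approaches draw on a sparse measurement graph \citep{jiang} or on temporal context \citep{chen}. Neither is available here.

\paragraph{Overcomplete linear models.}
Mixtures of more independent sources than sensors are a classical subject \citep{klr,eriksson}, and the logarithm of the characteristic function is a standard tool for them \citep{comon}. The closest work to ours is \citet{leyes}. A linear causal model is a linear mixture of its noise terms, which lets them decompose cumulant tensors and compare the factors across environments. This reduction is lost for non-linear mechanisms. Our classes exclude linear mechanisms, so the two sets of results are complementary. We borrow the finite-difference argument of \citet{klr}, and the polynomial ambiguity that we find at sink nodes is the one familiar from their theory.

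\paragraph{Tails and generic projections.}
Sending a variable to an extreme value to remove its influence is known in econometrics as identification at infinity \citep{chamberlain}. Tails have also been used to order observed causal variables \citep{gnecco}. Generic linear maps are almost everywhere injective on low-dimensional sets \citep{alberti,baranski}. Proposition~\ref{prop:sep}(i) is a version of that principle.

\section{Problem Setting}\label{sec:setting}

\paragraph{Notations.}
We write $[n]\triangleq\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $\eqd$ for equality in law. The $j$-th column of $T$ is $t_j$, and $T_S$ collects the columns in $S\subseteq[n]$. The orthogonal projection onto $\{t_j:j\in S\}^\perp$ is $\Pi_S$. A function $g(\rho)$ is \emph{negligible} if $e^{C\rho}g(\rho)\to0$ as $\rho\to+\infty$ for every constant $C$.

\paragraph{The data generating process.}
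We observe
\begin{equation}
X=TZ+\xi\ ,\qquad T\in\R^{d\times n}\ ,\qquad \xi\sim\mathcal N(0,\Omega)\ ,
\end{equation}
where $\xi$ is independent of $Z$. Both $T$ and $\Omega$ are unknown, and $\Omega=0$ is allowed. We do not assume $d\ge n$.

\paragraph{Latent causal structure.}
The latent variables satisfy
\begin{equation}
Z_i=f_i(Z)+N_i\ ,\qquad i\in[n]\ ,
\end{equation}
with independent noise terms $N_i$. The parent set $\pa(i)$ is the set of coordinates on which $f_i:\R^n\to\R$ depends, and the resulting graph is a DAG. The set of children of $i$ is $\ch(i)$, and a \emph{sink} is a node without children. A function has \emph{order at most $k$} if it is a sum of functions that each depend on at most $k$ coordinates. Order $1$ gives the causal additive models of \citet{cam}.

\paragraph{Interventions and environments.}
We are given the law of $X$ in an observational environment $m=0$ and in $n$ interventional environments. Each of these intervenes on one node, and each node is targeted once. The targets are unknown, but latent nodes have no intrinsic names, so we name each node after the environment that targets it. Thus environment $m\in[n]$ replaces $(f_m,N_m)$ by an unknown pair $(f_m^*,N_m^*)$ and changes nothing else.
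\begin{itemize}
\item {\bf Soft interventions:} $f_m^*$ depends on a subset of $\pa(m)$. It may equal $f_m$.
\item {\bf Hard interventions:} $f_m^*=0$.
\end{itemize}
We write $f_j^m$ and $N_j^m$ for the mechanism and noise of node $j$ in environment $m$.

\paragraph{Cumulant generating functions.}
Let $X^m$ denote $X$ in environment $m$. We define
\[
K_j^m(s)\triangleq\log\E\, e^{sN_j^m}\ ,\qquad K_X^m(\theta)\triangleq\log\E\, e^{\theta^\top X^m}\ .
\]

\section{Statement of the Objective}\label{sec:objective}

\paragraph{Recovering the latent model.}
When $d<n$, the value of $Z$ is not a function of $X$, so we aim to recover the model. Some changes can never be detected. We can rescale $Z_i$ and rescale $t_i$ inversely. We can translate $Z$ by a vector in $\ker T$. We can move a constant between a mechanism and its noise. We call these changes \emph{trivial}. In addition, the measurement error and the noise of the sinks reach $X$ only through the sum
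\[
Y^m\triangleq\xi+\sum_{j\text{ a sink}}t_jN_j^m\ .
\]

\begin{definition}[Equivalent Models]\label{def:equiv}
Two models are \emph{equivalent} if, after trivial changes, they have the same $T$, the same DAG, and, in each environment $m$, the same mechanisms $f_j^m$, the same noise law at every non-sink node, and the same law of $Y^m$.
\end{definition}

In each environment, equivalent models give the same joint law of $X$ and the non-sink latent variables. In particular, they give the same posterior of these variables given $X$, which takes the place of the inverse transformation. They also predict the same law of $X$ under any new intervention on any set of non-sink nodes.

\paragraph{Objective.}
We seek the smallest $d$ for which the $n+1$ laws of $X$ determine the model up to equivalence. Throughout, a hat marks the components of a second model.

\section{Cumulant Generating Functions and Their Properties}\label{sec:properties}

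\subsection{Assumptions and Properties}

We call a model \emph{admissible} if it satisfies the following three assumptions.

\begin{assumption}[Saturation]\label{as:sat}
Every $f_j^m$ is Lipschitz, and there is an $R$ such that $f_j^m(z)=f_j^m(\clip_R(z))$ for all $z$. Here $\clip_R$ truncates each coordinate to $[-R,R]$.
\end{assumption}

\begin{assumption}[Light Tails]\label{as:noise}
Every $N_j^m$ has a positive density on $\R$, and $K_j^m$ is finite on $\R$.
\end{assumption}

\begin{assumption}[Tail Change]\label{as:change}
For each $m\in[n]$, the function $K_m^m(s)-K_m^0(s)$ is not $O(|s|)$ as $|s|\to\infty$.
\end{assumption}

Fix integers $k,\ell\in[n-1]$. The class $\Mh(k)$ consists of the admissible models with hard interventions and mechanisms of order at most $k$. The class $\Ms(k,\ell)$ consists of the admissible models with soft interventions, all $f_j^m$ of order at most $k$, and at most $\ell$ children per node.

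The first property is that each intervention reveals one column of $T$.

\begin{lemma}[Changes under Interventions]\label{lm:col}
If the mechanisms are bounded and Assumptions~\ref{as:noise} and~\ref{as:change} hold, then for each $m\in[n]$,
\begin{equation}\label{eq:col}
t_m^\perp=\big\{\theta\in\R^d:\ K_X^m(\rho\theta)-K_X^0(\rho\theta)=O(|\rho|)\text{ as }|\rho|\to\infty\big\}\ .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:col}. \end{proof}

Next, we describe the small models that tilting exposes. Let $\eps\in\{-1,0,1\}^n$ have zero set $S$. For $z\in\R^S$, let $z^\eps$ be the vector that equals $z$ on $S$ and $\eps_j\cdot\infty$ at each $j\notin S$. The mechanisms are defined at $z^\eps$ by saturation. Define $\Gamma_\eps^m:\R^S\to\R^n$ by
\[
[\Gamma_\eps^m(z)]_j\triangleq\begin{cases}z_j\ ,&j\in S\ ,\\ f_j^m(z^\eps)\ ,&j\notin S\ .\end{cases}
\]
Let the random vector $\zeta\in\R^S$ solve $\zeta_i=f_i^m(\zeta^\eps)+N_i^m$ for $i\in S$. It has a positive density. Set
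\[
U_\eps^m\triangleq\Gamma_\eps^m(\zeta)\ ,\qquad L_\eps^m(\theta)\triangleq\E\exp(\theta^\top TU_\eps^m)\ .
\]
Thus $U_\eps^m$ describes the system when the nodes outside $S$ are held at infinity. It records the free variables, together with the values that the mechanisms of the held nodes would output.

\begin{definition}[Window]
A \emph{window} is a sign vector $\eps=\sgn(T^\top v)$, with $v\in\R^d$, whose zero set $S$ has at most $k$ elements. A \emph{chamber} is a window with $S=\emptyset$.
\end{definition}

For a chamber, $U_\eps^m$ is a constant vector. Suppose that every $k+1$ columns of $T$ are linearly independent. Then every $S$ with $|S|\le k$ is the zero set of a window. Moreover, changing a zero entry of a window to $+1$ or $-1$ gives another window, by a small perturbation of $v$.

\begin{lemma}[Tilting]\label{lm:tilt}
In an admissible model, let $\eps=\sgn(T^\top v)$ be a window with zero set $S$. Fix $\theta_0\in\R^d$ and put $\theta=\theta_0+\rho v$. Then
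\[
\exp\Big(K_X^m(\theta)-\tfrac12\theta^\top\Omega\theta-\sum_{j\notin S}K_j^m(t_j^\top\theta)\Big)-L_\eps^m(\theta)
\]
is a negligible function of $\rho$.
\end{lemma}
\begin{proof} See Appendix~\ref{pf:tilt}. \end{proof}

Lemma~\ref{lm:tilt} is asymptotic and involves the unknown noise laws. The next lemma turns it into an exact identity between any two models that fit the data.

\begin{lemma}[Window Identity]\label{lm:window}
Suppose that two admissible models generate the same laws of $X$ and share a matrix $T$ in which every $k+1$ columns are linearly independent. Then there are polynomials $H_j$ without constant or linear terms, and numbers $a_j^{m,\pm}$, with the following properties.
\begin{enumerate}
\item[(i)] The function $\hat K_j^m(s)-K_j^m(s)-H_j(s)-a_j^{m,\pm}s$ has a finite limit as $s\to\pm\infty$. In particular, $a_j^{m,\pm}=a_j^{0,\pm}$ for $j\ne m$.
\item[(ii)] With $q(\theta)\triangleq\frac12\theta^\top(\hat\Omega-\Omega)\theta$, we have $q(\theta)+\sum_jH_j(t_j^\top\theta)=0$ for all $\theta$.
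\item[(iii)] For a window $\eps$ with zero set $S$, let $V_\eps^m\triangleq\hat U_\eps^m+\sum_{j\notin S}a_j^{m,\eps_j}e_j$. Then for all $\theta$,
\begin{equation}\label{eq:window}
\E\exp(\theta^\top TV_\eps^m)=\exp\Big(\sum_{i\in S}H_i(t_i^\top\theta)\Big)\,L_\eps^m(\theta)\ .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:window}. \end{proof}

The polynomials need not vanish, because (ii) has non-zero solutions. The next lemma shows that a node with $H_i\neq0$ can be sent to infinity without any effect that is visible outside the span of such nodes' columns.

\begin{lemma}[Ambiguous Nodes]\label{lm:amb}
In the setting of Lemma~\ref{lm:window}, let $\eps$ be a window with zero set $S$. Put $B\triangleq\{i\in S:H_i\ne0\}$ and $A\triangleq S\setminus B$. Let $\eps^\circ$ be the window obtained by changing the entries of $\eps$ in $B$ to $+1$. Then
\begin{equation}\label{eq:amb}
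\Pi_BTV_\eps^m\ \eqd\ \Pi_BTU_\eps^m\ \eqd\ \Pi_BTU_{\eps^\circ}^m\ .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{pf:amb}. \end{proof}

It remains to undo the projection in \eqref{eq:amb}. For this we use the following substitute for injectivity of $T$.

\begin{definition}[Separating Transformation]\label{def:sep}
The matrix $T$ is \emph{$r$-separating} for a latent model if two conditions hold. First, every set of at most $r$ columns of $T$ is linearly independent. Second, for all disjoint $A,B\subseteq[n]$ with $|A|+|B|\le r$, all $\eps\in\{-1,0,1\}^n$ with zero set $A$, and all $m$, the map $\Pi_BT\Gamma_\eps^m$ is injective outside a Lebesgue null subset of $\R^A$.
\end{definition}

\subsection{Interpreting the Assumptions}\label{sec:interpret}

Assumption~\ref{as:sat} is the main restriction. It says that a response stops changing once an input is extreme enough. The level $R$ is unknown and can be arbitrarily large. It does not restrict the behavior inside the box: if $f$ is any Lipschitz function of order at most $k$, then $f\circ\clip_R$ saturates, has order at most $k$, and equals $f$ on $[-R,R]^n$. Assumption~\ref{as:noise} covers Gaussian noise, finite Gaussian mixtures, and all positive densities with sub-Gaussian tails.

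Assumption~\ref{as:change} holds whenever the intervention rescales the noise by a positive factor $\lambda\ne1$, with or without a shift. Indeed, a positive density gives $K(s)/|s|\to\infty$, and convexity gives $K(\lambda s)-K(s)\ge(\lambda-1)K(s)$ for $\lambda>1$. The case $\lambda<1$ is symmetric. For Gaussian noise, the assumption says that the variance changes.

Separation requires few measurements, however large $n$ is.

\begin{proposition}\label{prop:sep}
Fix a latent model that satisfies Assumption~\ref{as:sat}.
\begin{enumerate}
\item[(i)] If $d\ge r+1$, then Lebesgue-almost every $T\in\R^{d\times n}$ is $r$-separating.
\item[(ii)] If $d=r$, then all $T$ in a non-empty open set are $r$-separating.
\item[(iii)] Every $T$ of rank $n$ is $r$-separating for every $r$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{pf:sep}. \end{proof}

\paragraph{Sigmoid networks.}
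Sigmoid networks saturate only asymptotically and along oblique directions, so we treat them separately. In a \emph{network model}, the noise in environment $m$ is Gaussian with a positive diagonal covariance matrix $\Sigma^m$, and each intervention changes the variance of its target. Roots have $f_j=0$. Every other node has
\[
f_j(z)=F_j\big(\sigma(W_jz_{\pa(j)}+b_j)\big)\ ,
\]
where $\sigma$ is the coordinatewise sigmoid and $F_j$ is continuous on the closed unit cube. Each $f_j^*$ is zero or has the same form, with its own matrix $W_j^*$. An affine $F_j$ gives a two-layer network, and deeper networks are also covered. A \emph{unit} $w$ is a row of some $W_j$ or $W_j^*$, padded with zeros to a vector in $\R^n$. We put $y_w^m\triangleq T\Sigma^mw$. The model is \emph{regular} if the following hold, where the zero vector counts as parallel to every vector.
\begin{enumerate}
\item[(R1)] No two columns of $T$ are parallel, and no $W_j$ or $W_j^*$ has a zero entry.
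\item[(R2)] If $|\pa(j)|\ge2$, then $F_j$ takes different values at any two adjacent vertices of the cube. If $|\pa(j)|=1$, then $f_j-f_j^*$ has different limits at $+\infty$ and $-\infty$.
\item[(R3)] For every unit $w$ of a node with at least two parents, no $y_w^m$ is parallel to a column of $T$. For any two distinct such units $w$ and $w'$, the vector $y_w^0$ is not parallel to any $y_{w'}^m$.
\end{enumerate}
Let $d\ge2$ and fix a fully connected sigmoid architecture. Then almost all parameter values are regular. Indeed, (R1) and (R2) exclude the zero sets of finitely many non-zero analytic functions. Given (R1), each map $w\mapsto y_w^m$ in (R3) has rank at least $2$, so it sends only a null set into any given line.

\section{Recovery Procedure}\label{sec:algorithm}

The following procedure takes the $n+1$ laws of $X$ as input. It works at the population level.

\begin{description}
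\item[Step 1 -- Cumulant generating functions:] Compute $K_X^m$ for $m=0,\dots,n$.

\item[Step 2 -- Transformation:] Let $\hat t_m$ be a unit normal of the hyperplane in \eqref{eq:col}, and let $\hat T\triangleq[\hat t_1,\dots,\hat t_n]$.

\item[Step 3 -- Latent model for saturating mechanisms:] Return any model in $\Ms(k,\ell)$ or $\Mh(k)$, according to the type of intervention, that has transformation $\hat T$ and reproduces the functions $K_X^m$. No sparsity penalty is needed. For network models, use Steps 4 and 5 instead.

\item[Step 4 -- Slopes for sigmoid networks:] For almost every $\theta$, compute
\[
\kappa^m(\theta)\triangleq\lim_{\rho\to\infty}\frac{K_X^m(\rho\theta)}{\rho^2}\ ,\qquad
G^m(\theta)\triangleq\nabla_\theta\lim_{\rho\to\infty}\frac{K_X^m(\rho\theta)-\rho^2\kappa^m(\theta)}{\rho}\ .
\]
The map $G^m$ is piecewise constant. Call a hyperplane a \emph{wall} of such a map if the map jumps across it at almost every point of the hyperplane.

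\item[Step 5 -- Latent DAG for sigmoid networks:] For each wall of $G^0$ other than $\hat t_1^\perp,\dots,\hat t_n^\perp$, find the node $j$ for which the jump is parallel to $\hat t_j$. Declare $m\in[n]\setminus\{j\}$ a parent of $j$ if this hyperplane is not a wall of $G^m$. For each node $j$ not found in this way, declare $i$ a parent of $j$ if $\hat t_i^\perp$ is a wall of $G^0-G^j$.
\end{description}

\section{Identifiability Results}\label{sec:results}

In Theorems~\ref{th:soft} and~\ref{th:hard}, separation is required only of the true model. The competing model is an arbitrary member of the class. No faithfulness assumption is made.

\subsection{Identification with Soft Interventions}

\begin{theorem}[Soft Interventions]\label{th:soft}
Consider a model in $\Ms(k,\ell)$ whose transformation is $(k+2\ell)$-separating. A second model in $\Ms(k,\ell)$ generates the same $n+1$ laws of $X$ if and only if it is equivalent to the first. For each latent model, the hypothesis holds for almost every $T$ if $d\ge k+2\ell+1$, and on a non-empty open set of $T$ if $d=k+2\ell$.
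\end{theorem}
\begin{proof} See Appendices~\ref{pf:reduction} and~\ref{pf:soft}. \end{proof}

If $T$ has rank $n$, we may take $k=\ell=n-1$, and the DAG is unrestricted. The mixing between a node and its surrounding parents, which remains in the soft intervention result of \citet{varici23}, does not occur here. The reason is that adding a multiple of a parent to a node destroys saturation.

\subsection{Identification with Hard Interventions}

A hard intervention on a held node $c$ deletes exactly one term of $TU_\eps^0$, namely the one along $t_c$. This lets us separate arbitrarily many children, and the bound on the out-degree disappears.

\begin{theorem}[Hard Interventions]\label{th:hard}
Consider a model in $\Mh(k)$ whose transformation is $(k+1)$-separating. A second model in $\Mh(k)$ generates the same $n+1$ laws of $X$ if and only if it is equivalent to the first. For each latent model, the hypothesis holds for almost every $T$ if $d\ge k+2$, and on a non-empty open set of $T$ if $d=k+1$.
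\end{theorem}
\begin{proof} See Appendices~\ref{pf:reduction} and~\ref{pf:hard}. \end{proof}

\begin{corollary}\label{cor:sinks}
In Theorems~\ref{th:soft} and~\ref{th:hard}, the cumulant generating function of the noise at each sink is identified up to a polynomial. If $\Omega$ is known and the matrices $t_jt_j^\top$ of the sinks are linearly independent, then the entire law of $Z$ is identified in every environment, up to trivial changes.
\end{corollary}
\begin{proof} See Appendix~\ref{pf:reduction}. \end{proof}

\subsection{The Number of Measurements Needed}

\begin{theorem}[Lower Bounds]\label{th:lower}
There is an admissible latent model with no edges such that the following hold for every $T\in\R^{d\times n}$.
\begin{enumerate}
\item[(i)] If $d\le k$, then a model in $\Mh(k)\cap\Ms(k,1)$ with at least one edge generates the same laws of $X$.
\item[(ii)] If $d<\ell$, then a model in $\Ms(1,\ell)$ with at least one edge generates the same laws of $X$.
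\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:lower}. \end{proof}

Consider the smallest $d$ such that every latent model in a class is identified under some $T\in\R^{d\times n}$. By Theorems~\ref{th:soft}--\ref{th:lower}, it equals $k+1$ for $\Mh(k)$. For $\Ms(k,\ell)$ it lies between $\max\{k+1,\ell\}$ and $k+2\ell$, and these bounds differ by a factor of at most $3$.

\subsection{Identification of Sigmoid Networks}

The lower bounds use the freedom of a nonparametric class. For regular networks, neither the order nor the degrees matter.

\begin{theorem}[Two Measurements]\label{th:nn}
For every regular network model, with any $d\ge2$ and any $n$, the procedure of Section~\ref{sec:algorithm} returns the columns of $T$ up to scaling and the exact latent DAG. Hence two regular network models that generate the same laws of $X$ have the same DAG and the same $T$ up to column scaling.
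\end{theorem}
\begin{proof} See Appendix~\ref{pf:nn}. \end{proof}

\section{Conclusion and Future Work}

We have shown that a non-linear latent causal model can be identified without an injective transformation. For saturating mechanisms, the number of measurements is set by the order of the mechanisms and, under soft interventions, by the out-degree. It does not depend on the number of latent variables.

Several questions remain open. First, our results concern exact distributions, and the proofs use their extreme tails. We give no sample complexity bound, and estimation may be hard when $R$ is large. Second, we do not know whether almost every $T$ works for hard interventions at $d=k+1$, or what the exact threshold is for soft interventions. Third, mechanisms that are a linear function plus a saturating one would unite our setting with that of \citet{leyes}. Finally, non-additive noise and non-linear transformations are not covered.

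\appendix

\section{Proofs of the Properties of Cumulant Generating Functions}

Throughout, $R$ is a saturation level and $\beta$ is a bound on all $|f_j^m|$. When two models are compared, both constants are chosen to serve for both. We drop the superscript $m$ when the environment is fixed.

\subsection{Proof of Lemma~\ref{lm:col}}\label{pf:col}

Since $|Z_j-N_j^m|\le\beta$, we have
\[
\Big|K_X^m(\theta)-\tfrac12\theta^\top\Omega\theta-\sum_jK_j^m(t_j^\top\theta)\Big|\le\beta\|T^\top\theta\|_1\ .
\]
Hence $K_X^m(\rho\theta)-K_X^0(\rho\theta)=(K_m^m-K_m^0)(\rho\,t_m^\top\theta)+O(|\rho|)$. By Assumption~\ref{as:change}, this is $O(|\rho|)$ exactly when $t_m^\top\theta=0$. \qed

\subsection{Proof of Lemma~\ref{lm:tilt}}\label{pf:tilt}

Let $\mathbb P_\theta$ be the law under which the density of each $N_j$ with $j\notin S$ is multiplied by $\exp(s_jN_j-K_j(s_j))$, where $s_j\triangleq t_j^\top\theta$. The noise terms stay independent, and the law of $N_S$ is unchanged. Put $Z'\triangleq Z-\sum_{j\notin S}N_je_j$, and build $U_\eps$ from the same $N_S$. The quantity in the lemma equals
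\[
\E_\theta\big[\exp(\theta^\top TZ')-\exp(\theta^\top TU_\eps)\big]\ .
\]
Let $\mathcal A$ be the event that $\eps_jN_j\ge R+\beta$ for all $j\notin S$. On $\mathcal A$ we have $\eps_jZ_j\ge R$ for these $j$. Saturation and induction along a causal order then give $Z'=U_\eps$ on $\mathcal A$.

Both $Z'$ and $U_\eps$ always differ from $\sum_{i\in S}N_ie_i$ by at most $\beta$ in each coordinate. Also, $T_S^\top\theta=T_S^\top\theta_0$, and $\mathcal A$ is independent of $N_S$. The quantity is therefore at most
\[
2\,\E\big[\exp(\theta_0^\top T_SN_S)\big]\,\exp\big(\beta\|T^\top\theta\|_1\big)\,\mathbb P_\theta(\mathcal A^c)
\]
in absolute value. For $j\notin S$ and large $\rho$, the number $s_j$ has sign $\eps_j$, and $|s_j|$ grows linearly in $\rho$. Hence
\[
\mathbb P_\theta(\eps_jN_j<R+\beta)\le\exp\big(|s_j|(R+\beta)-K_j(s_j)\big)\ .
\]
This is negligible, because a positive density gives $K_j(s)/|s|\to\infty$. The other factors are $e^{O(\rho)}$. \qed

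\subsection{Two Facts about Negligible Functions}

Let $\mathcal L$ be the set of functions $\rho\mapsto\int e^{\rho x}\,{\rm d}\mu(x)$ on $[0,\infty)$, where $\mu$ is a finite signed measure whose support is bounded above. This set is closed under linear combinations and products. Each member is $O(e^{C\rho})$ for some $C$. We write $\Delta_hg\triangleq g(\cdot+h)-g$.

\begin{lemma}\label{lm:facts}
(a) A negligible member of $\mathcal L$ is identically zero.
(b) If $g:\R\to\R$ is continuous and, for some $p$, the function $\Delta_h^pg$ is negligible for every real $h$, then $g$ is a polynomial plus a negligible function.
\end{lemma}

\begin{proof}
(a) After multiplying by an exponential, we may assume that $\mu$ is supported in $(-\infty,0]$. Then $F(\omega)\triangleq\int e^{\omega x}{\rm d}\mu(x)$ is analytic for ${\rm Re}\,\omega>0$, continuous up to the imaginary axis, and bounded by $\|\mu\|$. For $C>0$, the function $e^{C\omega}F(\omega)$ has exponential type and is bounded on the imaginary axis and on the positive real axis. The Phragm\'en--Lindel\"of principle shows that it is bounded in each of the two quadrants. Applied again in the half-plane, it gives $|e^{C\omega}F(\omega)|\le\|\mu\|$. Letting $C\to\infty$ and using continuity gives $F=0$.

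(b) For a continuous negligible $u$, put $(\mathcal Su)(s)\triangleq-\sum_{l\ge0}u(s+l)$. This function is continuous and negligible, and $\Delta_1\mathcal Su=u$. Let $P\triangleq g-\mathcal S^p\Delta_1^pg$. Then $g-P$ is negligible and $\Delta_1^pP=0$. Hence, for each $s$, the value $P(s+l)$ is a polynomial in the integer $l$. The same is then true of $\Delta_h^pP(s+l)$, which tends to $0$ as $l\to\infty$ and therefore vanishes. So $\Delta_h^pP=0$ for all $h$. By Fr\'echet's classical theorem, a continuous function with this property is a polynomial.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:window}}\label{pf:window}

Fix $m$ and put $D_j\triangleq\hat K_j-K_j$. Let $\eps=\sgn(T^\top v)$ be a window. The two models have the same $K_X$, so Lemma~\ref{lm:tilt} gives, along every ray $\theta=\theta_0+\rho v$,
\begin{equation}\label{eq:compare}
L_\eps(\theta)+\text{negligible}=\exp\Big(q(\theta)+\sum_{j\notin S}D_j(t_j^\top\theta)\Big)\big(\hat L_\eps(\theta)+\text{negligible}\big)\ .
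\end{equation}

\paragraph{Parts (i) and (ii).}
Let $\eps$ be a chamber, so that $U_\eps$ and $\hat U_\eps$ are constant. Taking logarithms in \eqref{eq:compare} shows that
\begin{equation}\label{eq:chamber}
q(\theta)+\sum_jD_j(t_j^\top\theta)-\theta^\top T(U_\eps-\hat U_\eps)
\end{equation}
is negligible along $\theta_0+\rho v$ for every $\theta_0$. The same holds for any finite difference of \eqref{eq:chamber} in $\theta$.

Fix $j$ and $h\in\R$. For each $l\ne j$, take one difference along a vector $w$ with $t_l^\top w=0$ and $t_j^\top w=h$. This removes $D_l$. Three more differences along a vector with $t_j^\top w=h$ remove the quadratic and linear terms. It follows that $(\Delta_h^{n+2}D_j)(\rho\,t_j^\top v)$ is negligible. Since $-v$ also defines a chamber, Lemma~\ref{lm:facts}(b) applies to both $D_j(s)$ and $D_j(-s)$. It gives polynomials $P_j^\pm$ such that $(D_j-P_j^\pm)(\pm\rho)$ is negligible. Write
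\[
P_j^\pm(s)=c_j^\pm+a_j^\pm s+H_j^\pm(s)\ ,
\]
where $H_j^\pm$ collects the terms of degree at least $2$.

Replace each $D_j$ in \eqref{eq:chamber} by $P_j^{\eps_j}$. The result is a polynomial that tends to zero along every ray $\theta_0+\rho v$, so it vanishes identically. Its terms of degree at least $2$ give
\[
q(\theta)+\sum_jH_j^{\eps_j}(t_j^\top\theta)=0\qquad\text{for every chamber }\eps\ .
\]
For each $j$, there are two chambers that differ only at $j$. Subtracting their identities gives $H_j^+=H_j^-\triangleq H_j$. For $j\ne m$, the function $D_j$ is the same in environments $m$ and $0$, and hence so is $H_j$. Subtracting the identities of these two environments shows that $H_m$ is the same as well. This proves (i) and (ii).

\paragraph{Part (iii).}
Now let $\eps$ be any window. By (ii) and $T_S^\top v=0$, the exponent in \eqref{eq:compare} equals
\[
c-\sum_{i\in S}H_i(t_i^\top\theta_0)+\sum_{j\notin S}a_j^{\eps_j}t_j^\top\theta+\text{negligible}\ ,\qquad c\triangleq\sum_{j\notin S}c_j^{\eps_j}\ .
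\]
The variables $v^\top TU_\eps$ and $v^\top TV_\eps$ are bounded, since they involve only coordinates outside $S$. Hence all factors in \eqref{eq:compare} are $e^{O(\rho)}$, and
\[
\rho\ \mapsto\ L_\eps(\theta)-\exp\Big(c-\sum_{i\in S}H_i(t_i^\top\theta_0)\Big)\E\exp(\theta^\top TV_\eps)
\]
is a negligible member of $\mathcal L$. By Lemma~\ref{lm:facts}(a), it vanishes at $\rho=0$. The choice $\theta_0=0$ gives $c=0$, and a general $\theta_0$ gives \eqref{eq:window}. \qed

\subsection{Proof of Lemma~\ref{lm:amb}}\label{pf:amb}

If $\theta$ is orthogonal to the columns in $B$, then the first factor on the right of \eqref{eq:window} is $1$. This gives the first equality in \eqref{eq:amb}.

For the second, let $i\in B$, and let $\eps'$ be $\eps$ with its $i$-th entry changed to $+1$. It suffices to prove that
\begin{equation}\label{eq:onestep}
L_\eps(\theta)=L_{\eps'}(\theta)\qquad\text{for all }\theta\perp t_i\ ,
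\end{equation}
since we can then remove the elements of $B$ one at a time. Choose $w$ with $t_i^\top w=1$ and $t_j^\top w=0$ for $j\in S\setminus\{i\}$. For $\theta\perp t_i$ and $s\ge0$, define
\[
\Phi_\theta(s)\triangleq L_\eps(\theta+sw)\ ,\qquad\Psi_\theta(s)\triangleq L_{\eps'}(\theta+sw)\ ,\qquad\Lambda\triangleq\Phi_\theta\Psi_0-\Phi_0\Psi_\theta\ .
\]

We claim that $\Lambda\in\mathcal L$. The variable $w^\top TU_{\eps'}$ is bounded, so $\Psi_\theta\in\mathcal L$. Build $U_\eps$ and $U_{\eps'}$ from the same noise. Then $U_{\eps'}$ is independent of $N_i$, and saturation gives $U_\eps=U_{\eps'}+N_ie_i$ on the event $\{N_i\ge R+\beta\}$. Therefore
\[
\Phi_\theta(s)-e^{K_i(s)}\Psi_\theta(s)=\E\Big[\Big(e^{(\theta+sw)^\top TU_\eps}-e^{(\theta+sw)^\top TU_{\eps'}+sN_i}\Big)\mathbf 1\{N_i<R+\beta\}\Big]\ .
\]
In both exponents, the coefficient of $s$ is $N_i$ plus a bounded variable, so it is bounded above on this event. Hence $\Phi_\theta-e^{K_i}\Psi_\theta\in\mathcal L$. The claim follows from
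\[
\Lambda=(\Phi_\theta-e^{K_i}\Psi_\theta)\Psi_0-(\Phi_0-e^{K_i}\Psi_0)\Psi_\theta\ .
\]

Define $\hat\Lambda$ in the same way from $V_\eps$ and $V_{\eps'}$. The same argument, with $\hat N_i-a_i^+$ in place of $N_i$ and the threshold shifted accordingly, gives $\hat\Lambda\in\mathcal L$. Put $\gamma\triangleq\sum_{j\in S\setminus\{i\}}H_j(t_j^\top\theta)$. Applying \eqref{eq:window} to both windows gives
\[
\hat\Lambda(s)=e^{H_i(s)+\gamma}\Lambda(s)\ .
\]
Since $H_i$ has degree at least $2$, the ratio $H_i(s)/s$ tends to $+\infty$ or $-\infty$ as $s\to+\infty$. In the first case $\Lambda$ is negligible, and in the second case $\hat\Lambda$ is. In either case, Lemma~\ref{lm:facts}(a) gives $\Lambda=0$. Since $\Phi_0(0)=\Psi_0(0)=1$, the equation $\Lambda(0)=0$ is \eqref{eq:onestep}. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}\label{pf:sep}

There are finitely many choices of $(A,B,\eps,m)$. Fix one with $A\ne\emptyset$, and write $\Gamma\triangleq\Gamma_\eps^m$. This map is Lipschitz and does not depend on $T$.

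\paragraph{Part (i).}
The condition on columns holds for almost every $T$. For $i\in A$, let $\mathcal B_i$ be the set of pairs $(T,z)$ for which there exist $z'\in\R^A$ and $\lambda\in\R^B$ with
\[
z_i'\ne z_i\qquad\text{and}\qquad Tu=0\ ,\quad\text{where }u\triangleq\Gamma(z')-\Gamma(z)+\sum_{j\in B}\lambda_je_j\ .
\]
This set is a projection of a $\sigma$-compact set, so it is measurable. Fix $z$ and all columns other than $t_i$. Since $u_i=z_i'-z_i$, the equation reads $t_i=-u_i^{-1}\sum_{j\ne i}u_jt_j$. The right side is a locally Lipschitz function of $(z',\lambda)$ on an open subset of $\R^{|A|+|B|}$. As $|A|+|B|<d$, its image is null in $\R^d$. By Fubini's theorem, $\mathcal B_i$ is null. Hence, for almost every $T$, the set of $z$ with $(T,z)\in\bigcup_i\mathcal B_i$ is null. The map $\Pi_BT\Gamma$ is injective outside this set.

\paragraph{Part (ii).}
Renumber the nodes in a causal order. Let $T^0$ range over a small ball around a matrix in which every set of at most $r$ columns is independent. Put $t_j\triangleq\eta^jt_j^0$ with $0<\eta<1$. The projection $\Pi_B$ does not depend on $\eta$. For $z\ne z'$, let $\delta\triangleq\max_{i\in A}\eta^i|z_i-z_i'|$. Then $\|\Pi_BT_A(z-z')\|\ge c\delta$, with $c>0$ uniform over the ball. For $j\notin A$, the parents of $j$ have smaller indices, so
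\[
\eta^j\,|f_j^m(z^\eps)-f_j^m(z'^{\,\eps})|\le C\eta\delta\ .
\]
Thus $\|\Pi_BT(\Gamma(z)-\Gamma(z'))\|\ge(c-C'\eta)\delta$, with $c$ and $C'$ independent of $\eta$. For a small fixed $\eta$, this is positive for all choices of $(A,B,\eps,m)$. The resulting matrices $T$ form an open set.

\paragraph{Part (iii).}
If $T$ has rank $n$ and $\Pi_BT(\Gamma(z)-\Gamma(z'))=0$, then $\Gamma(z)-\Gamma(z')$ is supported on $B$. Its coordinates in $A$ give $z=z'$. \qed

\section{Proofs of Identifiability Results}

\subsection{Common Part of Theorems~\ref{th:soft} and~\ref{th:hard}, and Proof of Corollary~\ref{cor:sinks}}\label{pf:reduction}

Equivalent models generate the same laws, and the statements about $d$ follow from Proposition~\ref{prop:sep}. Conversely, suppose that two models in the class generate the same laws. By Lemma~\ref{lm:col}, each $\hat t_j$ is a non-zero multiple of $t_j$. After rescaling the second model, $\hat T=T$. Lemmas~\ref{lm:window} and~\ref{lm:amb} now apply.

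\paragraph{1 -- Removing the translation.}
For a chamber $\eps$, the constant vector $V_\eps^m-U_\eps^m$ lies in $\ker T$ by \eqref{eq:window}. Passing from environment $0$ to environment $m$ can change only its $m$-th coordinate. Since $t_m\ne0$, it does not change at all. Call this vector $b_\eps$.

Let two chambers differ only at $j$. Under soft interventions, their vectors can differ only on $\{j\}\cup\ch(j)\cup\widehat{\ch}(j)$, which has at most $2\ell+1$ elements. Under hard interventions, environment $c$ gives $[b_\eps]_c=a_c^{c,\eps_c}$ for every $c$, so the vectors can differ only at $j$. In both cases the columns involved are independent, so the two vectors are equal. The hyperplanes $t_j^\perp$ are distinct, so a generic segment in $\R^d$ crosses them one at a time. Hence any two chambers are joined by single sign changes, and $b_\eps=b\in\ker T$ does not depend on $\eps$.

Replace $\hat Z$ by $\hat Z-b$. That is, replace $\hat f_j^m$ by $\hat f_j^m(\cdot+b)$ and $\hat N_j^m$ by $\hat N_j^m-b_j$. The model stays in its class, the values of $\hat U_\eps^m$ at chambers are unchanged, and $a_j^{m,\pm}$ decreases by $b_j$. We now have
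\begin{equation}\label{eq:normal}
V_\eps^m=U_\eps^m\qquad\text{for all chambers $\eps$ and all }m\ .
\end{equation}
Under hard interventions, this gives $a_c^{c,\pm}=0$ for all $c$.

\paragraph{2 -- The key identity.}
In Appendices~\ref{pf:soft} and~\ref{pf:hard}, we prove the following. For every window $\eps$, with $S$, $A$, $B$ and $\eps^\circ$ as in Lemma~\ref{lm:amb},
\begin{equation}\label{eq:key}
\hat f_j^m(z^\eps)+a_j^{m,\eps_j}=f_j^m(z^\eps)=f_j^m\big((z_A)^{\eps^\circ}\big)\qquad\text{for all }m,\ j\notin S,\ z\in\R^S\ .
\end{equation}
We first show that \eqref{eq:key} implies equivalence.

\paragraph{3 -- Mechanisms and DAG.}
We use the following property of functions of low order.

\begin{lemma}\label{lm:order}
Let $g:\R^n\to\R$ have order at most $k$ and depend on $z_i$. Then there is a set $S\ni i$ of at most $k$ coordinates, on each of which $g$ depends, such that $g(\cdot,z_{S^c})$ depends on $z_i$ for every fixed $z_{S^c}$.
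\end{lemma}
\begin{proof}
Let $\delta_lg(z)\triangleq g(z)-g(z-z_le_l)$. These operators commute, and we put $\delta_S\triangleq\prod_{l\in S}\delta_l$. We have $\delta_Sg=0$ if $|S|>k$, or if $S$ contains a coordinate on which $g$ does not depend. Since $\delta_ig\ne0$, there is a maximal $S\ni i$ with $\delta_Sg\ne0$. By maximality, $\delta_Sg$ does not depend on $z_{S^c}$. So $\delta_Sg(\cdot,z_{S^c})\ne0$ for every $z_{S^c}$, and hence $\delta_ig(\cdot,z_{S^c})\ne0$.
\end{proof}

Recall that every set of at most $k$ nodes is the zero set of a window, and that $\pm\infty$ may be replaced by $\pm R$. The function $\hat f_j^m-f_j^m$ has order at most $k$ and does not depend on $z_j$. By \eqref{eq:key}, it is constant on every window with $j\notin S$. By Lemma~\ref{lm:order}, it is constant on $\R^n$. Applying \eqref{eq:key} to chambers shows that this constant is $-a_j^{m,+}=-a_j^{m,-}$. Move it into the noise. Then $\hat f_j^m=f_j^m$ and $a_j^{m,\pm}=0$ for all $j$ and $m$. In particular, the two DAGs are equal.

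Suppose that $H_i\ne0$. The second equality in \eqref{eq:key} shows that $f_j$ does not depend on $z_i$ in any window with $i\in S$ and $j\notin S$. By Lemma~\ref{lm:order}, no $f_j$ depends on $z_i$. Hence $H_i\ne0$ only if $i$ is a sink.

\paragraph{4 -- Noise laws.}
Take a window with $S=\{i\}$. For one constant $c$, we have $U_\eps^m=\Gamma_\eps^m(c+N_i^m)$ and $V_\eps^m=\Gamma_\eps^m(c+\hat N_i^m)$.

If $H_i=0$, then \eqref{eq:window} gives $TU_\eps^m\eqd TV_\eps^m$. The map $T\Gamma_\eps^m$ is continuous and is injective on a set of full measure, and both noise terms have densities. So $c+N_i^m$ and $c+\hat N_i^m$ give equal mass to every compact subset of that set, and $N_i^m\eqd\hat N_i^m$.

If $H_i\ne0$, then $i$ is a sink, so $\Gamma_\eps^m(z)$ is $ze_i$ plus a constant vector. Then \eqref{eq:window} reads $\hat K_i^m=K_i^m+H_i$.

Thus $\hat K_i^m=K_i^m+H_i$ for every $i$, with $H_i=0$ at non-sinks. Lemma~\ref{lm:window}(ii) now says that $\hat Y^m$ and $Y^m$ have the same cumulant generating function. The two models are therefore equivalent.

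This also proves the first statement of Corollary~\ref{cor:sinks}. If $\hat\Omega=\Omega$, then the Hessian of the identity in Lemma~\ref{lm:window}(ii) is $\sum_{j\text{ a sink}}H_j''(t_j^\top\theta)\,t_jt_j^\top=0$. Linear independence gives $H_j''=0$, and so $H_j=0$. This proves the second statement.

\paragraph{5 -- Preparation for the key identity.}
Fix a window and write $\Gamma^m\triangleq\Gamma_{\eps^\circ}^m$. Let $Q^m$ stand either for $U_\eps^m$ or for $V_\eps^m$. The vector $Q_S^m$ has a positive density, and the mechanisms are continuous. Hence \eqref{eq:key} follows if, for both choices of $Q$,
\begin{equation}\label{eq:goal}
Q_j^m=[\Gamma^m(Q_A^m)]_j\qquad\text{almost surely, for all $m$ and }j\notin S\ .
\end{equation}
Choose a $\sigma$-compact set $\mathcal Z\subseteq\R^A$ of full measure on which all the maps of Definition~\ref{def:sep} for the sign vector $\eps^\circ$ are injective. If $A=\emptyset$, then $\mathcal Z$ is a single point. The set $\Pi_BT\Gamma^m(\mathcal Z)$ is Borel and contains $\Pi_BTU_{\eps^\circ}^m$ almost surely. So Lemma~\ref{lm:amb} shows that, almost surely,
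\begin{equation}\label{eq:lift}
\Pi_BTQ^m=\Pi_BT\Gamma^m(\zeta_m)\qquad\text{for some }\zeta_m\in\mathcal Z\ .
\end{equation}

\subsection{Proof of Theorem~\ref{th:soft}}\label{pf:soft}

We prove \eqref{eq:key} by induction on $|S|$. The case $S=\emptyset$ is \eqref{eq:normal}. Otherwise, choose $i\in B$ if $B\ne\emptyset$, and any $i\in S$ if $B=\emptyset$. Let $\eps'$ be $\eps$ with its $i$-th entry changed to $+1$. Put
\[
C\triangleq\big(\ch(i)\cup\widehat{\ch}(i)\big)\setminus S\ ,\qquad\text{so that}\qquad|A|+|B|+|C|\le k+2\ell\ .
\]
If $j\notin S\cup C$, then neither $f_j^m$ nor $\hat f_j^m$ depends on $z_i$. For such $j$, the first equality in \eqref{eq:key} follows from the induction hypothesis for $\eps'$. So does the second when $B\ne\emptyset$, because then $(\eps')^\circ=\eps^\circ$. When $B=\emptyset$, the second equality is trivial.

Therefore $Q^m$ and $\Gamma^m(Q_A^m)$ agree outside $B\cup C$. Applying $\Pi_{B\cup C}$ to \eqref{eq:lift} gives
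\[
\Pi_{B\cup C}T\Gamma^m(Q_A^m)=\Pi_{B\cup C}T\Gamma^m(\zeta_m)\ .
\]
Since $Q_A^m$ has a density, it lies in $\mathcal Z$ almost surely. Separation gives $\zeta_m=Q_A^m$. Now \eqref{eq:lift} reduces to $\Pi_BT_C\,[Q^m-\Gamma^m(Q_A^m)]_C=0$. The columns in $B\cup C$ are independent, so $Q^m$ and $\Gamma^m(Q_A^m)$ agree on $C$ as well. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{th:hard}}\label{pf:hard}

Let $c\notin S$. Node $c$ is held at infinity, so intervening on it does not change the equations of the nodes in $S$. We can therefore build $Q^0$ and all $Q^c$ with $c\notin S$ from the same noise. Since $f_c^*=\hat f_c^*=0$ and $a_c^{c,\pm}=0$, we have
\begin{equation}\label{eq:delete}
Q^c=Q^0-Q_c^0\,e_c\ ,\qquad\Gamma^c(z)=\Gamma^0(z)-[\Gamma^0(z)]_c\,e_c\ .
\end{equation}
Almost surely, \eqref{eq:lift} holds for $m=0$ and for all $m=c\notin S$ at once. The projection $\Pi_{B\cup\{c\}}$ annihilates $t_c$, so
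\[
\Pi_{B\cup\{c\}}T\Gamma^0(\zeta_0)=\Pi_{B\cup\{c\}}TQ^0=\Pi_{B\cup\{c\}}TQ^c=\Pi_{B\cup\{c\}}T\Gamma^0(\zeta_c)\ .
\]
Since $|A|+|B|+1\le k+1$, separation gives $\zeta_c=\zeta_0$. Subtract \eqref{eq:lift} for $m=c$ from \eqref{eq:lift} for $m=0$. By \eqref{eq:delete}, we obtain
\[
\big(Q_c^0-[\Gamma^0(\zeta_0)]_c\big)\,\Pi_Bt_c=0\ .
\]
As $\Pi_Bt_c\ne0$, the vectors $Q^0$ and $\Gamma^0(\zeta_0)$ agree at every $c\notin S$. Then \eqref{eq:lift} for $m=0$ reduces to $\Pi_BT_A(Q_A^0-\zeta_0)=0$, so $\zeta_0=Q_A^0$. This proves \eqref{eq:goal}, and hence \eqref{eq:key}, for $m=0$.

For $m\in[n]$ and $j\ne m$, the identity \eqref{eq:key} is the same as for $m=0$. For $j=m$, all its terms are zero. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}

Let all mechanisms be zero. Let $N_i$ have density proportional to $\exp(-\max\{|x|-1,0\}^2)$, and let $N_i^*\eqd2N_i$. This model is admissible, and all its noise densities are constant on $[-1,1]$. The second model will have the same $T$, $\Omega$ and noise laws, and the same mechanisms except where stated.

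\paragraph{Part (i).}
If $t_c=0$ for some $c$, take $\hat f_c(z)=\clip_1(z_i)$ for any $i\ne c$. This does not change $X$. Otherwise, since $n>d$, there are a set $S$ with $1\le|S|\le d\le k$, a node $c\notin S$, and a vector $\alpha\ne0$ with $t_c=T_S\alpha$.

Let $\psi:\R\to\R$ be the identity outside $[-1,1]$. On $[-1,1]$, let it interpolate linearly between
\[
\psi(-1)=-1\ ,\qquad\psi(-\tfrac13)=1\ ,\qquad\psi(\tfrac13)=-1\ ,\qquad\psi(1)=1\ .
\]
Its three branches have slopes $\pm3$ and each covers $[-1,1]$, so $\psi$ preserves Lebesgue measure on $[-1,1]$. Write $z\in\R^S$ as $x+s\alpha$ with $x\perp\alpha$. Put $\tau\triangleq\max\{\delta-\|x\|,0\}$, and define
\[
g(z)\triangleq\tau\,\psi(s/\tau)-s\quad\text{if }\tau>0\ ,\qquad g(z)\triangleq0\quad\text{if }\tau=0\ .
\]
This function is continuous and piecewise linear in $(s,\tau)$, so it is Lipschitz in $z$. It is not constant, and for small $\delta>0$ it is supported in $(-1,1)^S$. On each line parallel to $\alpha$, the map $z\mapsto z+\alpha g(z)$ preserves Lebesgue measure on the segment $|s|\le\tau$ and fixes all other points. The density of $N_S^m$ is constant on these segments. Hence $N_S^m+\alpha g(N_S^m)\eqd N_S^m$ for every $m$.

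Take $\hat f_c(z)=g(z_S)$ and $\hat f_c^*=0$. In environment $c$, the two models coincide. In every other environment,
\[
T\hat Z=T_S\big(N_S^m+\alpha g(N_S^m)\big)+\sum_{j\notin S}t_jN_j^m\ \eqd\ TZ\ .
\]

\paragraph{Part (ii).}
Since $d+1\le\ell\le n-1$, there is a set $C$ of $d+1$ nodes that does not contain node $1$. Its columns satisfy a non-trivial relation $\sum_{c\in C}\alpha_ct_c=0$. Take $\hat f_c(z)=\hat f_c^*(z)=\alpha_c\clip_1(z_1)$ for $c\in C$. These terms cancel in $T\hat Z$ in every environment. \qed

\subsection{Proof of Theorem~\ref{th:nn}}\label{pf:nn}

The mechanisms are bounded and the interventions change the variances. By Lemma~\ref{lm:col}, Step~2 returns the columns of $T$ up to scaling.

\paragraph{1 -- The slopes.}
Let $\mu^m$ be the mean of the noise and $f^m$ the vector of mechanisms in environment $m$. Tilting the Gaussian noise gives
\[
K_X^m(\rho\theta)=\tfrac12\rho^2\,\theta^\top(T\Sigma^mT^\top+\Omega)\theta+\rho\,\theta^\top T\mu^m+\log\E\exp\big(\rho\,\theta^\top Tf^m(Z)\big)\ ,
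\]
where $Z$ is now driven by the noise $\mu^m+\rho\Sigma^mT^\top\theta+\tilde N$, with $\tilde N\sim\mathcal N(0,\Sigma^m)$. For each unit $w$,
\[
w^\top Z=\rho\,\theta^\top y_w^m+w^\top\tilde N+O(1)\ .
\]
Suppose that $\theta^\top y_w^m\ne0$ for all units. For small $\delta>0$, each unit's output tends to $\mathbf 1\{\theta^\top y_w^m>0\}$ uniformly on the event $\|\tilde N\|\le\delta\rho$. The complement of this event has probability at most $e^{-c\rho^2}$ for some $c>0$ and all large $\rho$, while the integrand is $e^{O(\rho)}$. Hence both limits in Step~4 exist, and
\[
G^m(\theta)=T\mu^m+\sum_jt_j\,F_j^m\Big(\big(\mathbf 1\{\theta^\top y_w^m>0\}\big)_{w\text{ a unit of }f_j^m}\Big)\ .
\]
Here $F_j^m$ is the outer function of $f_j^m$, taken to be zero when $f_j^m=0$. In particular, every wall of $G^m$ has the form $(y_w^m)^\perp$.

\paragraph{2 -- Nodes with at least two parents.}
A unit of a node whose only parent is $i$ has $y_w^m$ parallel to $t_i$. Now let $w$ be a unit of $f_j$ with $|\pa(j)|\ge2$. By (R3), the hyperplane $(y_w^0)^\perp$ differs from every $t_i^\perp$, and no other unit switches across it in any environment. By (R2), it is a wall of $G^0$, and the jump is a non-zero multiple of $t_j$. By (R1), this determines $j$. So the first part of Step~5 finds exactly the nodes with at least two parents.

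For $m\in[n]\setminus\{j\}$, the unit $w$ is present in environment $m$, and
\[
y_w^m=y_w^0+(\Sigma^m_{mm}-\Sigma^0_{mm})\,w_m\,t_m\ .
\]
If $m\notin\pa(j)$, then $w_m=0$, and $(y_w^0)^\perp$ is a wall of $G^m$. If $m\in\pa(j)$, then the coefficient of $t_m$ is non-zero. Since $y_w^0$ is not parallel to $t_m$, it is not parallel to $y_w^m$, and $(y_w^0)^\perp$ is not a wall of $G^m$. Hence Step~5 returns $\pa(j)$.

\paragraph{3 -- Nodes with at most one parent.}
By (R3), only the units of nodes whose sole parent is $i$ switch across $t_i^\perp$. The jump of $G^m$ across this hyperplane is therefore
\[
\sum_{c\,:\,\pa(c)=\{i\}}t_c\,\big(f_c^m(+\infty)-f_c^m(-\infty)\big)\ .
\]
In the jump of $G^0-G^j$, all terms with $c\ne j$ cancel. By (R2), this jump is non-zero exactly when $\pa(j)=\{i\}$. Hence Step~5 is correct for the remaining nodes as well. \qed

\end{document}
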